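\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Symn}{\mathcal{S}^{n\times n}}
\newcommand{\Sab}{\mathcal{S}_{\bm\lambda}(\bm A,\bm b)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Gr}{Gr}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bD}{\bm D}\newcommand{\bG}{\bm G}\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}\newcommand{\bJ}{\bm J}\newcommand{\bK}{\bm K}
\newcommand{\bM}{\bm M}\newcommand{\bN}{\bm N}\newcommand{\bP}{\bm P}
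\newcommand{\bQ}{\bm Q}\newcommand{\bR}{\bm R}\newcommand{\bS}{\bm S}
\newcommand{\bT}{\bm T}\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}\newcommand{\bb}{\bm b}\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\blambda}{\bm\lambda}\newcommand{\bTheta}{\bm\Theta}

\title{Hardness of Schatten-Norm Trust Regions\\ in Spectrally Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear function can be minimized globally over any set of symmetric matrices defined by linear inequalities on the ordered eigenvalues, convex or not. We determine whether this remains true inside a trust region, that is, a Schatten $p$-norm ball about a feasible point. For the Frobenius norm it does. For every other rational $p\ge1$, and for $p=\infty$, the optimal decrease is NP-hard to approximate within some constant factor depending on $p$. This holds already on Grassmannians whose rank is proportional to the dimension. The proof rests on a dichotomy. For a continuous function $g$, consider a linear objective plus the penalty $\sum_i g(\sin^2\theta_i)$ on the principal angles to one reference subspace. Its minimum is NP-hard to approximate unless $g$ is affine. Finally, on Grassmannians, convex programming attains half of the optimal decrease for every $p\in[1,\infty]$.
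\end{abstract}

\section{Introduction}
Constraints on eigenvalues occur throughout matrix optimization, from semidefinite programming to low-rank models and subspace estimation. Garner, Lerman and Zhang \cite{GLZ23} brought these under one model with the constraint set
\[
\Sab:=\{\bX\in\Symn \;|\; \bA\blambda(\bX)\le\bb\},
\]
where $\Symn$ is the space of real symmetric matrices and $\blambda(\bX)$ lists the eigenvalues of $\bX$ from largest to smallest. The set is often non-convex. Nevertheless, they showed that two problems over it reduce to a spectral decomposition and a convex program: minimizing a linear function, and finding a nearest point \cite[Theorems 5 and 6]{GLZ23}. By Mirsky's inequality \cite{Mirsky}, the second reduction works in every Schatten norm.

An iterative method needs both at once, since it must decrease a linear model while staying near the current iterate. This paper studies the resulting subproblem,
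\begin{align}\label{eqn:TR}\tag{SCO-TR}
\Delta_p(r):=\max&\;\langle\bC,\bX_0-\bX\rangle\\
\text{s.t.}&\;\|\bX-\bX_0\|_p\le r\nonumber\\
&\;\bX\in\Sab,\nonumber
\end{align}
where $\bC\in\Symn$, $\bX_0\in\Sab$, $r>0$, and $\|\cdot\|_p$ is the Schatten $p$-norm. We call $\Delta_p(r)\ge0$ the \emph{optimal decrease}.

The case $p=2$ defines stationarity in \cite{GLZ23} and is the natural subproblem for their Frank-Wolfe algorithm. It is not solved there. Instead, Theorem 8 of \cite{GLZ23} enlarges the trust region, passing from the right end to the left end of the chain
\begin{equation}\label{eqn:chain}
\max_i|\lambda_i(\bX)-\lambda_i(\bX_0)|\;\le\;\|\bX-\bX_0\|_\infty\;\le\;\|\bX-\bX_0\|_F .
\end{equation}
The enlarged problem is tractable, but it places no restriction on the eigenvectors. We ask which true norm balls could be used in its place. Of the three nested regions given by \eqref{eqn:chain}, the largest and the smallest turn out to be tractable, while the one between them is not, unless $\mathrm P=\mathrm{NP}$.

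\subsection{Literature Review}
The tractability results of \cite{GLZ23} have been extended in several directions. Ito and Louren\c{c}o \cite{IL}, building on Gowda \cite{Gowda}, treat general eigenvalue maps. Zhao \cite{Zhao} describes the convex hull of the constraint set, and the sequel \cite{GLZ24} adds coordinate constraints and computes approximate KKT points. Problems with very few linear constraints over a set of fixed spectrum are often convex in disguise; this goes back to Brickman \cite{Brickman}, and Chandrasekaran, Duff, Rodriguez and Shu \cite{CDRS} give a general theory. Separately, trust regions in the spectral norm have attracted attention as a model of the orthogonalized gradient steps used in deep learning \cite{BN,Kovalev}.

On the negative side, Lai, Lim and Ye \cite{LLY} and Lai, Lim and Tang \cite{LLT} prove hardness and inapproximability for quadratic programs and linearly constrained linear programs on Grassmann, Stiefel and flag manifolds; see also \cite{TKLL}. Their reductions write a graph into a general quadratic form or into many linear constraints. Neither is available in \eqref{eqn:TR}, whose objective is linear and whose only additional constraint is an orthogonally invariant distance to one point.

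The closest earlier result is Shu's theorem that the unbalanced Procrustes problem is NP-hard \cite{Shu}. One penalty in our dichotomy, $g(x)=-\sqrt{1-x}$, gives a problem of that type. NP-hardness of solving \eqref{eqn:TR} exactly for $p=\infty$ can also be derived from Shu's theorem, through the reduction in Section \ref{sec:TR}. Two other recent papers \cite{RankOne,Nonsym} show that a sum of two individually tractable trace objectives over the orthogonal group can be NP-hard. Our Proposition \ref{prop:base} is a statement of that kind, with a gap proportional to the dimension. We know of no earlier classification of \eqref{eqn:TR} by $p$, or of penalties on the angles to a single reference subspace.

Three ideas in our reduction are borrowed. These are the use of group expansion to control almost commuting matrices, as in quantum expanders \cite{Harrow}; the packing of a tuple of matrices into a pair of block matrices \cite{GP}; and the creation of interactions by second-order perturbation \cite{KKR}.

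\subsection{Contributions: The Limits of Tractability}
We prove the following.
\begin{enumerate}
\item For each rational $p\ge1$ other than $2$, and for $p=\infty$, there is $\epsilon_p>0$ such that $\Delta_p(r)$ is NP-hard to approximate to relative error $\epsilon_p$. This holds even if the radius may be exceeded by the factor $1+\epsilon_p$ (Theorem \ref{thm:TR}). The constraint set is a Grassmannian of rank proportional to $n$, which is defined by four eigenvalue inequalities. For $p=\infty$, approximating the optimal decrease is also hard for the low-rank model that motivates \cite{GLZ23} (Corollary \ref{cor:rank}).
\item On such Grassmannians, a proximal step with a continuous penalty $\sum_ig(\sin^2\theta_i)$ is an eigenvalue computation if $g$ is affine. For every other $g$, its value is NP-hard to approximate to within a constant times $n$, on data of bounded spectral norm (Theorem \ref{thm:prox}). No smoothness, convexity or monotonicity is assumed. The squared geodesic distance is one of the hard penalties.
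\item On Grassmannians, a point with decrease at least $\Delta_p(r)/2$ can be found by convex programming for every $p\in[1,\infty]$ (Theorem \ref{thm:half}). A constant factor is therefore the right form of lower bound on these sets.
\end{enumerate}
To complete the classification, we solve the case $p=2$ over every set $\Sab$, to accuracy $\epsilon$, with $O(\log(r\|\bC\|_F/\epsilon))$ exact projections (Theorem \ref{thm:frob}). That argument is hidden convexity of the familiar kind; the lower bounds are the main contribution.

\subsection{Organization}
Section \ref{sec:grass} collects facts about the Grassmannian, and Section \ref{sec:frob} treats the Frobenius norm. Section \ref{sec:prox} proves the dichotomy for penalties, which Section \ref{sec:TR} applies to trust regions. Section \ref{sec:half} gives the approximation result, and Section \ref{sec:conclusion} concludes. The Appendix contains the combinatorial part of the reduction.

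Vectors and matrices are written in bold. We use $\langle\bX,\bY\rangle=\Tr(\bX^\top\bY)$ and $[\bX,\bY]=\bX\bY-\bY\bX$. The norm $\|\bX\|_p$ is the $\ell_p$ norm of the singular values, so $\|\cdot\|_\infty$ is the spectral norm and $\|\cdot\|_2=\|\cdot\|_F$. The orthogonal group is $\cO(n)$, and $\Diag$ forms diagonal and block diagonal matrices. A \emph{projector} is a symmetric idempotent matrix. NP-hardness refers to deterministic polynomial-time Turing reductions. The classical matrix inequalities that we use by name can be found in \cite{Bhatia}.

\section{The Grassmannian as an Eigenvalue Constraint Set}\label{sec:grass}
For $0<k<n$, the projectors of rank $k$ form the set
\[
\Gr(k,n)=\{\bX\in\Symn\;|\;\lambda_1(\bX)\le1,\ \lambda_k(\bX)\ge1,\ \lambda_{k+1}(\bX)\le0,\ \lambda_n(\bX)\ge0\}.
\]
Our first fact is the CS decomposition \cite[Section VII.1]{Bhatia}.

\begin{fact}\label{fact:CS}
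Let $n\ge2k$ and $\bX_0=\Diag(\bI_k,\bm0)$. The elements of $\Gr(k,n)$ are exactly the matrices
\[
\bX=\bY\bY^\top,\qquad \bY=\begin{pmatrix}\bU\cos\bTheta\\ \bV\sin\bTheta\end{pmatrix},
\]
with $\bU\in\cO(k)$, $\bV^\top\bV=\bI_k$, and $\bTheta=\Diag(\theta_1,\dots,\theta_k)$, $\theta_i\in[0,\pi/2]$.
\end{fact}

The $\theta_i$ are the \emph{principal angles} between $\bX$ and $\bX_0$. The columns $\bu_i,\bv_i$ of $\bU,\bV$ determine $k$ mutually orthogonal planes. Suppose $\bX'$ has the same $\bU,\bV$ and angles $\theta_i'$. Then $\bX-\bX'$ has eigenvalues $\pm\sin(\theta_i-\theta_i')$ on these planes and vanishes on their complement. Hence
\begin{equation}\label{eqn:norms}
\|\bX-\bX_0\|_p^p=2\sum_i\sin^p\theta_i,\quad
\|\bX-\bX_0\|_\infty=\max_i\sin\theta_i,\quad
\|\bX-\bX'\|_1=2\sum_i|\sin(\theta_i-\theta_i')|.
\end{equation}

Let $g:[0,1]\to\R$ be continuous and let $\bm0\preceq\bD\preceq\bI$. For $\bX=\bY\bY^\top$ with $\bY^\top\bY=\bI_k$, define
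\[
\Phi_g(\bX;\bD):=\Tr g(\bY^\top\bD\bY).
\]
If $\bX_0\in\Gr(k,n)$, then $\Phi_g(\bX;\bI-\bX_0)=\sum_ig(\sin^2\theta_i)$. We need a continuity estimate whose constants do not depend on the dimension.

\begin{fact}\label{fact:cont}
For every $\delta>0$ there is $L$, depending only on $g$ and $\delta$, such that
\[
|\Phi_g(\bX;\bD)-\Phi_g(\bX';\bD')|\le\delta n+L\big(\|\bX-\bX'\|_F^2+\|\bD-\bD'\|_F^2\big)
\]
for all $\bX,\bX'\in\Gr(k,n)$ and $\bm0\preceq\bD,\bD'\preceq\bI$.
\end{fact}
\begin{proof}
We have $\Phi_g(\bX;\bD)=\Tr g(\bX\bD\bX)-(n-k)g(0)$. Uniform continuity gives $L_0$ with $|g(x)-g(y)|\le\delta+L_0(x-y)^2$ on $[0,1]$. By the Hoffman--Wielandt inequality, the left side of the claim is at most $\delta n+L_0\|\bX\bD\bX-\bX'\bD'\bX'\|_F^2$. The last norm is at most $2\|\bX-\bX'\|_F+\|\bD-\bD'\|_F$.
\end{proof}

\begin{definition}
A family of optimization problems whose data are rational matrices of order $n$ is \emph{gap-hard} if there are constants $\gamma,\rho>0$ such that estimating the optimal value to within $\gamma n$ is NP-hard on instances whose matrices have spectral norm at most $\rho$.
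\end{definition}

\begin{remark}\label{rem:round}
Our reductions use finitely many real constants that do not depend on the instance, together with matrix square roots and orthonormal bases. The data they produce can therefore be computed in polynomial time to any fixed accuracy in the spectral norm. A projector $\bM\bM^\top$ is rounded to the rational projector onto the range of a rational approximation of $\bM$. By Fact \ref{fact:cont}, for any prescribed $\delta>0$, a sufficiently fine fixed accuracy changes the optimal values by at most $\delta n$. Additive offsets are computed to within $\delta n$ in the same way. We omit this rounding from the proofs. In particular, $g$ need not be computable.
\end{remark}

\section{Solving the Subproblem in the Frobenius Norm}\label{sec:frob}
As in \cite{GLZ23}, this section treats spectral decompositions and projections as exact operations.

\begin{theorem}\label{thm:frob}
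Let $p=2$ and $0<\epsilon\le r\|\bC\|_F$. For any $\bA$ and $\bb$, a feasible point of \eqref{eqn:TR} with decrease at least $\Delta_2(r)-\epsilon$ can be computed with $1+\lceil\log_2(r\|\bC\|_F/\epsilon)\rceil$ projections onto $\Sab$, one more spectral decomposition, and at most $n-1$ updates of rank two.
\end{theorem}
\begin{proof}
Write $G(\bX)=\langle\bC,\bX_0-\bX\rangle$ and $d(\bX)=\|\bX-\bX_0\|_F^2$. For $\mu>0$, a projection $\bX_\mu$ of $\bX_0-\bC/(2\mu)$ maximizes $G-\mu d$ over $\Sab$. Hence
\begin{equation}\label{eqn:weak}
\Delta_2(r)\le G(\bX_\mu)+\mu\big(r^2-d(\bX_\mu)\big).
\end{equation}
Comparison with $\bX_0$ shows that $d(\bX_\mu)\le r^2$ at $\mu=\|\bC\|_F/r$. Bisection then gives $0\le\nu<\mu$ with $(\mu-\nu)r^2\le\epsilon$ and $d(\bX_\mu)\le r^2$, where either $\nu=0$ or $d(\bX_\nu)>r^2$. If $\nu=0$, then $\bX_\mu$ suffices by \eqref{eqn:weak}.

Otherwise choose $t\in[0,1]$ with $t\,d(\bX_\mu)+(1-t)d(\bX_\nu)=r^2$, and put $\bZ=t\bX_\mu+(1-t)\bX_\nu$. Averaging \eqref{eqn:weak} at $\mu$ and $\nu$ gives
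\[
\Delta_2(r)\le G(\bZ)+(\mu-\nu)\,t\big(r^2-d(\bX_\mu)\big)\le G(\bZ)+\epsilon .
\]
The ordered vector $\blambda=t\blambda(\bX_\mu)+(1-t)\blambda(\bX_\nu)$ satisfies $\bA\blambda\le\bb$, and it majorizes $\blambda(\bZ)$ by Ky Fan's inequality. So $\blambda(\bZ)$ arises from $\blambda$ by at most $n-1$ transfers, each of which brings two entries closer and keeps their sum \cite[Lemma 2.B.1]{MOA}.

We undo the transfers one at a time. Take orthonormal eigenvectors of the current matrix for the two eigenvalues concerned. The traceless symmetric matrices supported on their span form a plane. This plane contains some $\bH\ne\bm0$ with $\langle\bC,\bH\rangle=0$ and $\langle\bX_0,\bH\rangle\ge0$. Adding $s\bH$ fixes the other eigenvalues and the sum of these two. Their distance is continuous and unbounded in $s\ge0$, so it takes the required value.

We end with $\bX$ such that $\blambda(\bX)=\blambda$, $G(\bX)=G(\bZ)$ and $\langle\bX_0,\bX\rangle\ge\langle\bX_0,\bZ\rangle$. Since $\|\bX\|_F^2\le t\|\bX_\mu\|_F^2+(1-t)\|\bX_\nu\|_F^2$, expanding $d(\bX)$ gives $d(\bX)\le r^2$.
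\end{proof}

\section{A Dichotomy for Proximal Subproblems}\label{sec:prox}
We now replace the trust region by a penalty. Given $\bC\in\Symn$ and $\bX_0\in\Gr(k,n)$, consider
\begin{align}\label{eqn:prox}\tag{SCO-Prox}
\min&\;\langle\bC,\bX\rangle+\sum_{i=1}^kg(\sin^2\theta_i)\\
\text{s.t.}&\;\bX\in\Gr(k,n),\nonumber
\end{align}
where the $\theta_i$ are the principal angles between $\bX$ and $\bX_0$. The choice $g(x)=x^{p/2}$ gives the penalty $\frac12\|\bX-\bX_0\|_p^p$, and $g(x)=\arcsin^2\sqrt x$ gives the squared geodesic distance.

\begin{theorem}\label{thm:prox}
Fix a continuous function $g:[0,1]\to\R$. If $g$ is affine, then one spectral decomposition solves \eqref{eqn:prox}. Otherwise \eqref{eqn:prox} is gap-hard, even when $k=2n/5$.
\end{theorem}

The affine case follows from \cite[Theorem 5]{GLZ23}, because $\sum_i\sin^2\theta_i=\langle\bI-\bX_0,\bX\rangle$. The other case is the combination of Lemmas \ref{lem:dilate}, \ref{lem:nonconcave} and \ref{lem:concave} below. It starts from the following proposition, which is proved in the Appendix.

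\begin{proposition}\label{prop:base}
There are absolute constants $\gamma_1,\rho_1>0$ and an integer $\Lambda\ge1$ such that the following holds for each $\sigma\in\{1,-1\}$. Let $m=16\ell$ and $\bK=\Lambda\Diag(1,\dots,16)\otimes\bI_\ell$. The input is a rational number $\tau$ and a rational $m\times m$ matrix $\bN$ with $\bN^\top=\sigma\bN$ and $\|\bN\|_\infty\le\rho_1$, whose sixteen diagonal $\ell\times\ell$ blocks vanish. Put
\[
E(\bU):=\|\bN\bU+\bU\bN\|_F^2+\|[\bK,\bU]\|_F^2 .
\]
It is NP-hard to distinguish between the following two cases.
\begin{itemize}
\item[] {\rm Yes:} $E(\bS)\le\tau$ for some diagonal matrix $\bS$ with diagonal entries $\pm1$.
\item[] {\rm No:} $E(\bU)\ge\tau+\gamma_1m$ for all $\bU\in\cO(m)$.
\end{itemize}
\end{proposition}

For the rest of this section, the constants in $O(\cdot)$ and the rates in $o(\cdot)$ depend only on $g$.

\subsection{Freeing the Reference Matrix}
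It is convenient to allow any matrix $\bm0\preceq\bD\preceq\bI$ in place of the projector $\bI-\bX_0$. For data $\bC,\bD$ of order $2m$, consider
\begin{equation}\label{eqn:free}
\min\{\langle\bC,\bZ\rangle+\Phi_g(\bZ;\bD)\;|\;\bZ\in\Gr(m,2m)\}.
\end{equation}

\begin{lemma}\label{lem:dilate}
If \eqref{eqn:free} is gap-hard, then so is \eqref{eqn:prox} with $k=2n/5$.
\end{lemma}
\begin{proof}
Let $n=5m$ and $k=2m$, and split $\R^n$ into blocks of sizes $2m$, $2m$ and $m$. Set
\[
\bX_0=\bM\bM^\top,\qquad \bM^\top=\big((\bI-\bD)^{1/2},\ \bD^{1/2},\ \bm0\big),
\]
so that $\bX_0\in\Gr(k,n)$. Define
\[
F(\bX)=\langle\bC,\bX_{11}\rangle+\Phi_g(\bX;\bI-\bX_0),\qquad \pi(\bX)=\Tr\bX_{22}+\Tr(\bI-\bX_{33}).
\]
Call $\bX'=\Diag(\bZ,\bm0,\bI)$ with $\bZ\in\Gr(m,2m)$ a \emph{block point}. At a block point, $\pi$ vanishes and $F$ equals the objective of \eqref{eqn:free} plus $mg(1)$.

Let $\bX\in\Gr(k,n)$ and $\widetilde\bX=\Diag(\bX_{11},\bm0,\bI)$. Since $\bX$ and $\bI-\bX$ are projectors, the last two block columns of $\bX-\widetilde\bX$ have total squared norm $\pi(\bX)$. By symmetry, $\|\bX-\widetilde\bX\|_F^2\le2\pi(\bX)$. A projector onto $k$ leading eigenvectors of $\widetilde\bX$ is a nearest point of $\Gr(k,n)$ to $\widetilde\bX$. Because $\bm0\preceq\bX_{11}\preceq\bI$, it can be chosen to be a block point $\bX'$. Therefore $\|\bX-\bX'\|_F^2\le8\pi(\bX)$.

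Fix $\delta>0$ and let $\|\bC\|_\infty\le\rho$. Fact \ref{fact:cont} and the inequality $\rho\sqrt n\,x\le\delta n+\rho^2x^2/(4\delta)$ give a constant $L$ with $|F(\bX)-F(\bX')|\le2\delta n+L\|\bX-\bX'\|_F^2$. Thus $F(\bX)+8L\pi(\bX)\ge F(\bX')-2\delta n$. It follows that the minimum of $F+8L\pi-mg(1)$ is within $2\delta n$ of the value of \eqref{eqn:free}. As $\pi$ is affine, this is an instance of \eqref{eqn:prox} with bounded data, up to a known offset. A small enough $\delta$ preserves the gap.
\end{proof}

\subsection{Non-Concave Penalties}
A function that is not concave can be touched from below by a strictly convex parabola. We use this to hold all eigenvalues of $\bY^\top\bD\bY$ at the point of contact. The subspaces with this property will be parameterized by $\cO(m)$.

\begin{lemma}\label{lem:nonconcave}
If $g$ is continuous and not concave, then \eqref{eqn:free} is gap-hard.
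\end{lemma}
\begin{proof}
There are $a<b$ such that $g$ lies strictly below its chord $\chi$ somewhere in $[a,b]$. For small $t>0$, the function $g(x)-\chi(x)+t(x-a)(b-x)$ has a negative minimum on $[a,b]$, attained at an interior point $s$. Consequently, for some $\beta$,
\[
g(x)\ge g(s)+\beta(x-s)+t(x-s)^2\qquad\text{on }[a,b].
\]
Choose $\eta>0$ with $[s-2\eta,s+2\eta]\subset(a,b)$ and put $h(x)=g(s+\eta x)-g(s)-\beta\eta x$. Then $h(0)=0$ and $h(x)\ge t\eta^2x^2$ on $[-2,2]$.

Take an instance of Proposition \ref{prop:base} with $\sigma=1$. For a small constant $\epsilon>0$, set
\[
\bJ=\Diag(\bI+\epsilon\bK,\,-\bI-\epsilon\bN),\qquad
\bD=s\bI+\eta\bJ,\qquad
\bC=\epsilon^2\Diag(\bN,-\bK)-\beta\eta\bJ .
\]
Write $\bZ=\bY\bY^\top$, where $\bY$ has orthonormal columns and square blocks $\bY_1,\bY_2$. With $\bR=\bY^\top\bJ\bY$, the objective is
\begin{equation}\label{eqn:A0}
F(\bZ)=mg(s)+\Tr h(\bR)+\epsilon^2\big(\langle\bN,\bY_1\bY_1^\top\rangle-\langle\bK,\bY_2\bY_2^\top\rangle\big).
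\end{equation}
Let $\bW=\bY_1^\top\bY_1-\bY_2^\top\bY_2$. The polar decomposition gives $\bU_1,\bU_2\in\cO(m)$ with
\[
\sqrt2\,\bY_1=\bU_1(\bI+\bW)^{1/2},\qquad \sqrt2\,\bY_2=\bU_2(\bI-\bW)^{1/2}.
\]
Hence the last bracket in \eqref{eqn:A0} equals
\begin{equation}\label{eqn:A1}
\tfrac12\Tr(\bN-\bK)+\tfrac12\langle\bU_1^\top\bN\bU_1+\bU_2^\top\bK\bU_2,\;\bW\rangle .
\end{equation}
By the definition of $\bR$, we have $\bW=\bR-\epsilon(\bY_1^\top\bK\bY_1-\bY_2^\top\bN\bY_2)$. Since $|\sqrt{1+w}-1|\le|w|$ for $w\ge-1$,
\begin{equation}\label{eqn:A2}
\|\sqrt2\,\bY_j-\bU_j\|_F\le\|\bW\|_F\le\|\bR\|_F+O(\epsilon\sqrt m),\qquad j=1,2.
\end{equation}
Substituting back into the formula for $\bW$ yields
\[
\big\|\bW+\tfrac\epsilon2(\bU_1^\top\bK\bU_1-\bU_2^\top\bN\bU_2)\big\|_F=O(\|\bR\|_F+\epsilon^2\sqrt m).
\]
Moreover, with $\bU=\bU_1\bU_2^\top$,
\begin{align*}
\langle\bU_1^\top\bN\bU_1+\bU_2^\top\bK\bU_2,\;\bU_1^\top\bK\bU_1-\bU_2^\top\bN\bU_2\rangle
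&=\langle\bK,\bU\bK\bU^\top\rangle-\langle\bN,\bU\bN\bU^\top\rangle\\
&=\|\bK\|_F^2+\|\bN\|_F^2-\tfrac12E(\bU).
\end{align*}
Inserting these into \eqref{eqn:A1} and \eqref{eqn:A0}, we obtain
\begin{equation}\label{eqn:A3}
F(\bZ)=c+\Tr h(\bR)+\tfrac{\epsilon^3}8E(\bU)+O(\epsilon^2\sqrt m\,\|\bR\|_F+\epsilon^4m),
\end{equation}
where $c=mg(s)+\frac{\epsilon^2}2\Tr(\bN-\bK)-\frac{\epsilon^3}4(\|\bK\|_F^2+\|\bN\|_F^2)$.

In the No case, use $\Tr h(\bR)\ge t\eta^2\|\bR\|_F^2$ and complete the square in $\|\bR\|_F$. Every $\bZ$ then satisfies
\[
F(\bZ)\ge c+\tfrac{\epsilon^3}8(\tau+\gamma_1m)-O(\epsilon^4m).
\]
In the Yes case, take $\bY=\bM(\bM^\top\bM)^{-1/2}$ with
\[
\bM=\begin{pmatrix}(\bI+\epsilon\bK)^{-1/2}\bS\\(\bI+\epsilon\bN)^{-1/2}\end{pmatrix}.
\]
Then $\bM^\top\bJ\bM=\bm0$, so $\bR=\bm0$. The matrices $\sqrt2\,\bY_1-\bS$ and $\sqrt2\,\bY_2-\bI$ have spectral norm $O(\epsilon)$. By \eqref{eqn:A2}, $\|\bU-\bS\|_F=O(\epsilon\sqrt m)$, and so $E(\bU)\le\tau+O(\epsilon m)$. Now \eqref{eqn:A3} gives $F(\bZ)\le c+\epsilon^3\tau/8+O(\epsilon^4m)$. For a small fixed $\epsilon$, the two cases are separated by at least $\epsilon^3\gamma_1m/16$.
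\end{proof}

\subsection{Concave Penalties}
A concave penalty drives the eigenvalues of $\bY^\top\bD\bY$ to the ends of their range, which makes $\bZ$ nearly block diagonal. Linear optimization over block diagonal projectors is easy, so here the hardness must come from the deviation from that form.

\begin{lemma}\label{lem:concave}
If $g$ is continuous, concave and not affine, then \eqref{eqn:free} is gap-hard.
\end{lemma}
\begin{proof}
Take an instance of Proposition \ref{prop:base} with $\sigma=-1$.

\emph{Step 1: a commutator problem.} For a small constant $\xi\in(0,1)$, define
\[
\mu:=\min\{\|[\bK,\bP]-\xi\bN\|_F^2\;|\;\bP\text{ is an $m\times m$ projector of any rank}\}.
\]
In the No case, let $\bP$ be optimal and put $\bU=2\bP-\bI\in\cO(m)$. Comparison with the zero projector gives $\|[\bK,\bP]\|_F\le2\xi\|\bN\|_F$. Since $\bU^2=\bI$, the matrix $[\bK,\bP]=\frac12[\bK,\bU]$ anticommutes with $\bU$. So $\bM=[\bK,\bP]-\xi\bN$ satisfies $\bM\bU+\bU\bM=-\xi(\bN\bU+\bU\bN)$, and
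\[
\mu\ge\tfrac{\xi^2}4\big(E(\bU)-\|[\bK,\bU]\|_F^2\big)\ge\tfrac{\xi^2}4(\tau+\gamma_1m)-O(\xi^4m).
\]
In the Yes case, put $\bP_0=(\bI+\bS)/2$ and $\bN_\pm=(\bN\pm\bS\bN\bS)/2$, so that $\|\bN_+\|_F^2\le\tau/4$. The diagonal blocks of $\bN_-$ vanish. Dividing its $(i,j)$ block by $\Lambda(i-j)$ for $i\neq j$ gives a symmetric matrix $\bT$ with
\[
[\bK,\bT]=\bN_-,\qquad \bS\bT\bS=-\bT,\qquad\|\bT\|_\infty=O(1).
\]
The matrix $\bm\Omega=[\bT,\bP_0]$ is skew-symmetric and satisfies $[\bm\Omega,\bP_0]=\bT$. Thus the projector $e^{\xi\bm\Omega}\bP_0e^{-\xi\bm\Omega}$ equals $\bP_0+\xi\bT+O(\xi^2)$ in the spectral norm. As $[\bK,\bP_0]=\bm0$, we get $\mu\le\xi^2\tau/4+O(\xi^3m)$. Fix $\xi$ so small that the two bounds on $\mu$ are separated by at least $\xi^2\gamma_1m/8$.

\emph{Step 2: the instance.} Choose $0<a<b<1$ such that $g$ is not affine on $[a,b]$, and put
\[
h(x)=g\big(a+(b-a)x\big)-(1-x)g(a)-xg(b).
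\]
This function is concave, vanishes at $0$ and $1$, and is positive between them. The numbers $\alpha=h'(0+)$ and $\beta=-h'(1-)$ are positive, and they are finite because $a$ and $b$ are interior points. So $w(x)=h(x)/(x(1-x))$ extends to a positive continuous function on $[0,1]$ with $w(0)=\alpha$ and $w(1)=\beta$. Define
\[
\omega=\tfrac1{2\alpha}+\tfrac1{2\beta},\qquad
\bB=-\omega\xi[\bK,\bN]+\big(\tfrac1{2\alpha}-\tfrac1{2\beta}\big)\bK^2 .
\]
The matrix $\bB$ is symmetric. For a small constant $\epsilon>0$, set
\[
\bD=\Diag(a\bI,b\bI),\qquad
\bC=\begin{pmatrix}\epsilon^2\bB-g(a)\bI&-\epsilon\bK\\-\epsilon\bK&-\epsilon^2\bB-g(b)\bI\end{pmatrix}.
\]

\emph{Step 3: eliminating the angles.} Parameterize $\bZ$ as in Fact \ref{fact:CS}, where now $\bU,\bV\in\cO(m)$. With $\kappa_i=\bu_i^\top\bK\bv_i$, the objective is $\sum_i\phi_i(\theta_i)$, where
\[
\phi_i(\theta)=w(\sin^2\theta)\,y^2-2\epsilon\kappa_iy+\epsilon^2\big(\cos^2\theta\;\bu_i^\top\bB\bu_i-\sin^2\theta\;\bv_i^\top\bB\bv_i\big),\qquad y=\sin\theta\cos\theta .
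\]
Since $w$ is bounded away from zero, comparison with $\theta=0$ shows that a minimizer of $\phi_i$ on $[0,\pi/4]$ has $\theta=O(\epsilon)$. In that range, as $\epsilon\to0$,
\[
\phi_i(\theta)=\alpha y^2-2\epsilon\kappa_iy+\epsilon^2\bu_i^\top\bB\bu_i+o(\epsilon^2).
\]
The same reasoning applies near $\pi/2$. Hence
\begin{align*}
\min_{[0,\pi/4]}\phi_i&\ge\epsilon^2\big(\bu_i^\top\bB\bu_i-\kappa_i^2/\alpha+o(1)\big),\\
\min_{[\pi/4,\pi/2]}\phi_i&\ge\epsilon^2\big(-\bv_i^\top\bB\bv_i-\kappa_i^2/\beta+o(1)\big).
\end{align*}
If $\kappa_i\ge0$, the choices $y=\epsilon\kappa_i/\alpha$ and $y=\epsilon\kappa_i/\beta$ show that both are equalities.

For projectors $\bP,\bQ$ of equal rank, define
\[
\Psi(\bP,\bQ)=\langle\bB,\bP\rangle-\langle\bB,\bI-\bQ\rangle-\tfrac1\alpha\|\bP\bK\bQ\|_F^2-\tfrac1\beta\|(\bI-\bP)\bK(\bI-\bQ)\|_F^2 .
\]
We claim that the value of \eqref{eqn:free} is $\epsilon^2(\min\Psi+o(1)m)$. For the lower bound, let $\bP$ and $\bQ$ project onto the spans of those $\bu_i$ and $\bv_i$, respectively, with $\theta_i\le\pi/4$. The corresponding $\kappa_i^2$ sum to at most $\|\bP\bK\bQ\|_F^2$, and the others sum to at most $\|(\bI-\bP)\bK(\bI-\bQ)\|_F^2$. For the upper bound, start from $\bP,\bQ$. Choose orthonormal bases of their ranges from a singular value decomposition of $\bP\bK\bQ$, viewed as a map between those ranges, and do the same for the complements. Then all $\kappa_i\ge0$ and both sums attain their bounds. This proves the claim.

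\emph{Step 4: identifying the two projectors.} We have
\[
\|\bP\bK-\bK\bQ\|_F^2=\langle\bK^2,\bP+\bQ\rangle-2\|\bP\bK\bQ\|_F^2,
\]
and the left side is unchanged when $\bP,\bQ$ are replaced by their complements. With our choice of $\bB$, this gives
\[
\Psi(\bP,\bQ)=\omega\big(\|\bP\bK-\bK\bQ\|_F^2-\xi\langle[\bK,\bN],\bP+\bQ\rangle\big)+c,\qquad c=-\Tr\bB-\tfrac1\beta\Tr\bK^2 .
\]
Because $\bK\succeq\bm0$,
\[
\Psi(\bP,\bQ)-\tfrac12\Psi(\bP,\bP)-\tfrac12\Psi(\bQ,\bQ)=\omega\,\|\bK^{1/2}(\bP-\bQ)\bK^{1/2}\|_F^2\ge0 .
\]
So the minimum is attained with $\bP=\bQ$. Since $\langle[\bK,\bN],\bP\rangle=\langle\bN,[\bK,\bP]\rangle$, it equals $\omega(\mu-\xi^2\|\bN\|_F^2)+c$. Up to a known offset, the value of \eqref{eqn:free} is therefore $\epsilon^2(\omega\mu+o(1)m)$. A small fixed $\epsilon$ preserves the gap from Step 1.
\end{proof}

This completes the proof of Theorem \ref{thm:prox}.

\section{Trust Regions in the Other Schatten Norms}\label{sec:TR}

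\begin{theorem}\label{thm:TR}
Fix $p\in[1,\infty]$, rational or infinite, with $p\ne2$. There is $\epsilon>0$ for which the following task is NP-hard. Given a rational instance of \eqref{eqn:TR} whose constraint set is a Grassmannian, compute a number $t$ with
\begin{equation}\label{eqn:task}
(1-\epsilon)\Delta_p(r)\le t\le(1+\epsilon)\Delta_p\big((1+\epsilon)r\big).
\end{equation}
For $p=\infty$, the radius may be any fixed rational $r\in(0,1)$, with $\epsilon$ depending on $r$.
\end{theorem}
\begin{proof}
On a Grassmannian, every decrease is at most $n\|\bC\|_\infty$. For bounded $\bC$, a relative error $\epsilon$ is thus an additive error $O(\epsilon n)$.

\emph{Finite $p$.} Apply Theorem \ref{thm:prox} to $g(x)=x^{p/2}$. By \eqref{eqn:norms}, the problem
\[
v^*=\min\big\{\langle\bC,\bX-\bX_0\rangle+\tfrac12\|\bX-\bX_0\|_p^p\;\big|\;\bX\in\Gr(k,n)\big\}
\]
is gap-hard. Let $1/\delta$ be a large fixed integer. For $j=1,\dots,1/\delta$, choose a rational $r_j$ with $j\delta n\le r_j^p/2\le(j+1)\delta n$, and let $t_j$ satisfy \eqref{eqn:task} at radius $r_j$. Put $\hat v=\min_j(r_j^p/2-t_j)$.

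Every radius $r$ satisfies $r^p/2-\Delta_p(r)\ge v^*$. Applying this at $(1+\epsilon)r_j$ gives $\hat v\ge v^*-O(\epsilon n)$. Conversely, let $\bX$ attain $v^*$, and pick $j$ with $(j-1)\delta n\le\frac12\|\bX-\bX_0\|_p^p\le j\delta n$. Then $\bX$ is feasible at radius $r_j$, so $\hat v\le v^*+2\delta n+O(\epsilon n)$. For small $\delta$ and $\epsilon$, such an estimate is NP-hard to obtain.

\emph{The spectral norm.} Apply Theorem \ref{thm:prox} to $g(x)=-\sqrt{1-x}$, and let $\bY_0$ be an orthonormal basis matrix of the reference subspace. As $\bV$ runs over the orthonormal bases of a given subspace, the maximum of $\langle\bY_0,\bV\rangle$ is the sum of the cosines of its principal angles. So the problem
\[
v^*=\min\{\langle\bC,\bV\bV^\top\rangle-\langle\bY_0,\bV\rangle\;|\;\bV\in\R^{n\times k},\ \bV^\top\bV=\bI\}
\]
is gap-hard. Let $\theta_0=\arcsin r$ and $c=\cos\theta_0$. We work in $\Gr(k,k+n)$ with
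\[
\bX_0=\Diag(\bI_k,\bm0),\qquad
\bC'=\begin{pmatrix}\bm0&-\bY_0^\top/(2rc)\\-\bY_0/(2rc)&\bC/r^2\end{pmatrix}.
\]
The points with all angles equal to $\theta_0$ are the matrices $\bY\bY^\top$ with $\bY^\top=(c\bI,\,r\bV^\top)$ and $\bV^\top\bV=\bI$. At such a point, $\langle\bC',\bY\bY^\top\rangle=\langle\bC,\bV\bV^\top\rangle-\langle\bY_0,\bV\rangle$.

Let $\bX$ lie in the trust region, so that all $\theta_i\le\theta_0$. Obtain $\bX'$ from it by raising every angle to $\theta_0$. Since $\sin(\theta_0+\theta_i)\ge rc$, equation \eqref{eqn:norms} gives
\[
\langle\bX_0,\bX-\bX'\rangle=\sum_i\sin(\theta_0-\theta_i)\sin(\theta_0+\theta_i)\ge\tfrac{rc}2\|\bX-\bX'\|_1 .
\]
Take a constant $L\ge2\|\bC'\|_\infty/(rc)$. For the cost matrix $\bC'+L\bX_0$, the point $\bX'$ is at least as good as $\bX$. The minimum cost over the trust region is therefore $v^*+Lkc^2$, so computing $\Delta_\infty(r)$ is gap-hard.

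Finally, take a point in the ball of radius $(1+\epsilon)r$ and lower to $\theta_0$ the angles that exceed it. As $r<1$ is fixed, this moves the point by $O(\epsilon n)$ in $\|\cdot\|_1$. Hence $\Delta_\infty((1+\epsilon)r)\le\Delta_\infty(r)+O(\epsilon n)$, and \eqref{eqn:task} determines $\Delta_\infty(r)$ to within $O(\epsilon n)$.
\end{proof}

The result for the spectral norm does not depend on the spectrum being fixed. Two homogeneous eigenvalue inequalities are enough.

\begin{corollary}\label{cor:rank}
Let the constraint set be $\{\bX\in\Symn\;|\;\lambda_n(\bX)\ge0,\ \lambda_{k+1}(\bX)\le0\}$, the positive semidefinite matrices of rank at most $k$, with $k$ part of the input. Then $\Delta_\infty(r)$ is NP-hard to approximate to some constant relative error.
\end{corollary}
\begin{proof}
Take the gap-hard instances above with radius $3/4$. Write their data as $\bX_0=\Diag(\bI_k,\bm0)$ and $\bC$, with $\|\bC\|_\infty\le\rho$. For the low-rank problem, use the same center, the radius $r=9/16$, and the cost matrix $\bT^{-1}(\bC-\rho\bI)\bT^{-1}$, where
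\[
\bT=(\bX_0+r\bI)^{1/2}=\Diag(\tfrac54\bI,\tfrac34\bI).
\]
After the substitution $\bX=\bT\bZ\bT$, we minimize $\langle\bC-\rho\bI,\bZ\rangle$ subject to
\[
\operatorname{rank}\bZ\le k,\qquad\bm0\preceq\bZ\preceq\bI,\qquad\bZ\succeq\bH:=\Diag(\tfrac7{25}\bI_k,-\bI).
\]
A feasible $\bZ$ has rank exactly $k$. The projector $\bP$ onto its range satisfies $\bP\succeq\bZ$, so it is feasible and has no larger cost. On the $i$-th plane of Fact \ref{fact:CS}, the matrix $\bP-\bH$ has positive trace and determinant $\frac{18}{25}-\frac{32}{25}\sin^2\theta_i$. It is the identity on the complement of these planes. Thus $\bP\in\Gr(k,n)$ is feasible exactly when $\|\bP-\bX_0\|_\infty\le3/4$. The two minimum costs therefore differ by $\rho k$. The new optimal decrease is again $O(n)$, so a small relative error resolves the gap.
\end{proof}

\section{Attaining Half of the Optimal Decrease}\label{sec:half}
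We now show that, on the constraint sets of Theorem \ref{thm:TR}, no more than a constant factor has to be lost.

\begin{theorem}\label{thm:half}
Let the constraint set be $\Gr(k,n)$ and let $p\in[1,\infty]$. A feasible point of \eqref{eqn:TR} with decrease at least $\Delta_p(r)/2$ can be obtained from a constant number of spectral decompositions and the solutions of at most two convex programs.
\end{theorem}
\begin{proof}
After replacing $\bX$ by $\bI-\bX$ if necessary and changing basis, we have $n\ge2k$ and $\bX_0=\Diag(\bI_k,\bm0)$. In the notation of Fact \ref{fact:CS},
\[
\bI-\bX_{11}=\bU\sin^2\bTheta\,\bU^\top,\qquad\bX_{22}=\bV\sin^2\bTheta\,\bV^\top,\qquad\bX_{21}=\tfrac12\bV\sin(2\bTheta)\,\bU^\top.
\]
Let $a_1\ge\dots\ge a_k$ and $b_1\le\dots\le b_{n-k}$ be the eigenvalues of $\bC_{11}$ and $\bC_{22}$. Let $j$ be the number of indices $i\le k$ with $a_i>b_i$. Then $\max\{b_j,a_{j+1}\}\le\min\{a_j,b_{j+1}\}$, where undefined terms are omitted. Adding a multiple of $\bI$ to $\bC$ does not change the decrease, so we may assume that $0$ lies between these two numbers.

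Let superscripts $\pm$ denote positive and negative parts, both positive semidefinite. The decrease is $G_1+G_2$, where
\begin{align*}
G_1&=\langle\bC_{11}^+,\bI-\bX_{11}\rangle+\langle\bC_{22}^-,\bX_{22}\rangle\ge0,\\
G_2&=-2\langle\bC_{21},\bX_{21}\rangle-\langle\bC_{11}^-,\bI-\bX_{11}\rangle-\langle\bC_{22}^+,\bX_{22}\rangle .
\end{align*}
It suffices to find one feasible point with decrease at least $\max G_1$ and another with decrease at least $\max G_2$, and to keep the better one.

With the angles in decreasing order, the trace inequality gives $G_1\le\sum_{i\le j}(a_i-b_i)\sin^2\theta_i$. Maximize this bound over the feasible angles, with $\theta_i=0$ for $i>j$. For $p\ge2$, this is a convex program in the variables $\sin^2\theta_i$. For $p<2$, the bound is convex in the variables $\sin^p\theta_i\in[0,1]$, whose sum is at most $r^p/2$. A vertex is then optimal, and the best vertex fills these variables in order. Take $\bu_i,\bv_i$ to be eigenvectors for $a_i,b_i$. The bound is attained, and the last two terms of $G_2$ vanish. Replacing $\bV$ by $-\bV$ if necessary makes $G_2\ge0$. This is the first point.

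Since $G_1\ge0$, any maximizer of $G_2$ serves as the second point. Replacing an angle $\theta_i>\pi/4$ by $\pi/2-\theta_i$ keeps the point feasible and does not lower $G_2$. So we may assume all $\theta_i\le\pi/4$. Such points correspond one-to-one to the blocks $\bX_{21}$ with $\|\bX_{21}\|_\infty\le1/2$, through
\[
\Diag(\bI-\bX_{11},\bX_{22})=\psi(\bB),\qquad
\bB=\begin{pmatrix}\bm0&\bX_{21}^\top\\\bX_{21}&\bm0\end{pmatrix},\qquad
\psi(x)=\frac{1-\sqrt{1-4x^2}}2 .
\]
The square is operator convex, and the square root is operator monotone and operator concave. So $\psi$ is operator convex, and $G_2$ is concave in $\bX_{21}$. Also $\|\bX-\bX_0\|_p=\|\psi(\bB)^{1/2}\|_p$. This is convex in $\bB$ by \cite{Lewis}, because $\sqrt{\psi(x)}=\frac12|\sqrt{1+2x}-\sqrt{1-2x}|$ is convex on $[-\frac12,\frac12]$. Maximizing $G_2$ is therefore a convex program.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
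The global solvability established in \cite{GLZ23} extends to Frobenius trust regions. Unless $\mathrm P=\mathrm{NP}$, it extends to no other Schatten norm with rational or infinite exponent, even up to an arbitrarily small relative error. On the Grassmannian, the only tractable continuous penalties that are additive over the principal angles are those that are already affine in the projector.

Several questions remain. Our constants are small and we have not tried to optimize them, so the best approximation ratio on Grassmannians is located only between $1/2$ and $1-\epsilon_p$. We do not know whether a constant ratio is attainable on every set $\Sab$. Our instances have rank proportional to $n$ and say nothing about fixed rank. Finally, Corollary \ref{cor:rank} is proved only for the spectral norm.

\section{Appendix}
\subsection{Forcing a Matrix to Be Diagonal}
In this Appendix, all implied constants are absolute. We use the following form of Kazhdan's property (T) for $SL_3(\mathbb Z)$ \cite[Chapters 1 and 4]{BHV}. Let $e_1,\dots,e_6$ be the elementary matrices with a single off-diagonal entry $1$. There is an absolute constant $c$ such that, in every unitary representation $\pi$ of $SL_3(\mathbb Z)$, the distance from a vector $x$ to the invariant vectors is at most $c\max_j\|\pi(e_j)x-x\|$. Complexification gives the same statement for orthogonal representations.

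\begin{lemma}\label{lem:pin}
Given $v\ge2$, one can construct in time polynomial in $v$ an integer $d\ge v^2$ and zero-one matrices $\bG_1,\dots,\bG_7$ of order $vd$ and spectral norm at most $1$, with two properties.
\begin{enumerate}
\item Each $\bG_j$ commutes with $\Diag(\by)\otimes\bI_d$ for all $\by\in\R^v$.
\item For every $\bW$ with $\|\bW\|_\infty\le1$, there is $\by\in\R^v$ with
\[
\|\bW-\Diag(\by)\otimes\bI_d\|_F=O(\eta+\sqrt v),\qquad \eta:=\max_j\|[\bG_j,\bW]\|_F .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a prime $q\in[v,2v]$ and put $d=q^2+q+1$. The group $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_q)$, which acts doubly transitively on the $d$ points of the projective plane over $\mathbb F_q$. For $j\le6$, let $\bP_j$ be the permutation matrix of $e_j$, and set $\bG_j=\bI_v\otimes\bP_j$.

Take the binary Hadamard code whose length is the power of two in $(d/2,d]$. It has at least $v$ words, at mutual distance greater than $d/4$. Padding $v$ of them with zeros gives diagonal zero-one matrices $\bM_1,\dots,\bM_v$ of order $d$ with $\|\bM_i-\bM_j\|_F^2\ge d/4$ for $i\ne j$. Set $\bG_7=\Diag(\bM_1,\dots,\bM_v)$. The first property is immediate.

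The group acts on matrices of order $vd$ by conjugation, through a finite quotient. The average $\overline\bW$ of $\bW$ under this action is its orthogonal projection onto the invariant matrices. Thus $\|\overline\bW\|_\infty\le1$, and property (T) gives $\|\bW-\overline\bW\|_F=O(\eta)$. Let $\bm\Pi$ be the projector onto the constant vectors of $\R^d$. By double transitivity,
\[
\overline\bW=\bB\otimes(\bI-\bm\Pi)+\bB'\otimes\bm\Pi
\]
for some $v\times v$ matrices $\bB,\bB'$ of spectral norm at most $1$. Hence $\|\overline\bW-\bB\otimes\bI\|_F=\|\bB'-\bB\|_F\le2\sqrt v$, and so $\|\bW-\bB\otimes\bI\|_F=O(\eta+\sqrt v)$. It follows that $\|[\bG_7,\bB\otimes\bI]\|_F=O(\eta+\sqrt v)$.

The $(i,j)$ block of this commutator is $B_{ij}(\bM_i-\bM_j)$. If $\by$ is the diagonal of $\bB$, then
\[
\|(\bB-\Diag(\by))\otimes\bI\|_F^2=d\sum_{i\ne j}B_{ij}^2\le4\|[\bG_7,\bB\otimes\bI]\|_F^2 .
\]
The triangle inequality finishes the proof.
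\end{proof}

\subsection{Proof of Proposition \ref{prop:base}}
For a graph on $v$ vertices and $\bz\in\{\pm1\}^v$, let $u(\bz)$ count the edges whose ends have the same sign. We use the inapproximability of bounded-degree Max-Cut \cite{BK}: there is $\gamma_0\in(0,1)$ such that, given a graph of maximum degree three and an integer $u\in[0,3v/2]$, it is NP-hard to distinguish $\min_{\bz}u(\bz)\le u$ from $\min_{\bz}u(\bz)\ge u+\gamma_0v$.

\begin{proof}
Let $\bH$ be the adjacency matrix of the graph, so that $\|\bH\|_\infty\le3$. Put $\zeta=1/\Lambda$, where the integer $\Lambda$ is chosen at the end. No implied constant below depends on $\zeta$. We may assume $v\ge\Lambda$, since smaller graphs can be handled by enumeration.

Apply Lemma \ref{lem:pin}, and let $\ell=vd$ and $m=16\ell$. Then $\sqrt v\le\zeta\sqrt m$. Define the blocks of $\bN$ above the diagonal by
\[
\bN_{i,i+1}=\bI\quad(1\le i\le15),\qquad
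\bN_{1,2j+2}=\bG_j\quad(1\le j\le7),\qquad
\bN_{1,3}=\zeta\,\bH\otimes\bI_d .
\]
All other blocks on or above the diagonal are zero, and $\bN^\top=\sigma\bN$ determines the rest. Clearly $\|\bN\|_\infty=O(1)$. Set $\tau=\zeta^2mu/v$ and $\gamma_1=\zeta^2\gamma_0/2$.

For $\by\in\R^v$, let $\bS_{\by}=\Diag(1,-1,\dots,1,-1)\otimes\Diag(\by)\otimes\bI_d$. If $\bz\in\{\pm1\}^v$, then only the $(1,3)$ and $(3,1)$ blocks of $\bN\bS_{\bz}+\bS_{\bz}\bN$ can be nonzero. Each has squared norm $\zeta^2d\sum_{i,j}H_{ij}(z_i+z_j)^2=8\zeta^2d\,u(\bz)$. Therefore
\begin{equation}\label{eqn:cut}
E(\bS_{\bz})=\zeta^2m\,u(\bz)/v .
\end{equation}
A graph with $\min_{\bz}u(\bz)\le u$ thus gives a Yes instance.

Now let $\min_{\bz}u(\bz)\ge u+\gamma_0v$, and suppose that some $\bU\in\cO(m)$ has $E(\bU)<\tau+\gamma_1m$. Then
\[
\sqrt{E(\bU)}<\zeta\sqrt m\,\sqrt{u/v+\gamma_0/2}=O(\zeta\sqrt m).
\]
Let $\bU'=\Diag(\bU_1,\dots,\bU_{16})$ be the block diagonal part of $\bU$. Distinct eigenvalues of $\bK$ differ by at least $1/\zeta$. So $\|\bU-\bU'\|_F\le\zeta\|[\bK,\bU]\|_F=O(\zeta^2\sqrt m)$, and
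\begin{equation}\label{eqn:blocks}
\|\bN\bU'+\bU'\bN\|_F\le\zeta\sqrt m\,\big(\sqrt{u/v+\gamma_0/2}+O(\zeta)\big).
\end{equation}
The $(i,i+1)$ block of this matrix is $\bU_i+\bU_{i+1}$. Hence $\|\bU_i-(-1)^{i-1}\bU_1\|_F=O(\zeta\sqrt m)$ for all $i$. The $(1,2j+2)$ block is $\bG_j\bU_{2j+2}+\bU_1\bG_j$, so $\|[\bG_j,\bU_1]\|_F=O(\zeta\sqrt m)$ for all $j$. Lemma \ref{lem:pin}, applied to $\bU_1$, now gives $\by$ with $\|\bU-\bS_{\by}\|_F=O(\zeta\sqrt m)$.

Let $\bz$ be the sign vector of $\by$, with the sign of zero taken as $1$. Every column of $\bU$ has norm one, while each column of $\bS_{\by}$ has norm $|y_i|$ for the corresponding $i$. Comparing column norms gives $\|\bS_{\bz}-\bS_{\by}\|_F\le\|\bU-\bS_{\by}\|_F$. Thus $\|\bU'-\bS_{\bz}\|_F=O(\zeta\sqrt m)$.

The $(1,3)$ and $(3,1)$ blocks of $\bN$ have spectral norm at most $3\zeta$. Replacing $\bU'$ by $\bS_{\bz}$ therefore changes these two blocks of $\bN\bU'+\bU'\bN$ by only $O(\zeta^2\sqrt m)$ in the Frobenius norm. Combining \eqref{eqn:cut} with \eqref{eqn:blocks} and dividing by $\zeta\sqrt m$, we find
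\[
\sqrt{u/v+\gamma_0}\le\sqrt{u(\bz)/v}\le\sqrt{u/v+\gamma_0/2}+O(\zeta).
\]
Since $u/v\le3/2$, this is false when $\Lambda=1/\zeta$ is a large enough absolute constant. So the graph gives a No instance.
\end{proof}

\end{document}
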